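# Generic existence of gain-scheduled static output feedback for slowly varying rational LPV systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many inputs and outputs a continuous-time linear parameter-varying (LPV) system needs in order to be stabilized by gain-scheduled static output feedback. The system has $n$ states, $m\le n$ inputs and $p\le n$ outputs, and depends rationally on $r$ parameters in a polytope. If $m\ge r+3$ and $m\lfloor (p-r)/2\rfloor\ge n+r+2$, a generic system admits a polynomially scheduled gain with any prescribed decay rate, provided that the parameters vary slowly enough. The conditions $mp\ge n$ and $\min(m,p)>r$ are necessary for such a generic statement. Under a similar dimension count, the $\mathcal L_2$-gain of a generic slowly varying system can be made arbitrarily small. Two examples show that frozen-parameter tests do not decide whether a continuous schedule exists. In one of them, each frozen system is stabilized by a static gain, while continuous scheduling requires $n-2$ controller states.

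## I. Introduction

Deciding whether a linear time-invariant plant can be stabilized by static output feedback (SOF) is NP-hard [3], [4]. For generic plants, however, counting dimensions almost settles the question. Kimura [5] obtained approximate pole assignment when $m+p>n$. Wang [6] proved that $mp>n$ suffices for generic pole assignment, see also [7]. The condition $mp\ge n$ is necessary for generic stabilization [8], and equality is not always enough [9].

For LPV systems, the gain is scheduled on a measured parameter [10]. State feedback and full-order controllers can be scheduled continuously whenever the frozen problems are solvable [11]–[13]. For gain-scheduled SOF (GS-SOF), the literature mainly offers sufficient conditions. Viana, Madeira and Alves Lima [1], building on the dissipativity characterization in [2], give linear matrix inequalities for $\mathcal L_2$ design with rational parameter dependence. Such tests do not say for which classes of plants a scheduled gain exists. Topological obstructions to convexifying a given design problem are studied in [14].

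Applying Wang's theorem at each parameter value does not answer this question. Its construction needs a nondegeneracy condition that fails on a hypersurface, which a family of plants may cross. Moreover, frozen gains that exist everywhere need not fit together continuously.

This paper proves an LPV counterpart of the generic stabilization theorem. For $m=p\le n$, it gives

$$m\ge\sqrt{2n}+r+3\ \text{ is sufficient},\qquad m\ge\max\{\sqrt n,\ r+1\}\ \text{ is necessary}.$$

Thus the number of scheduling parameters enters only additively. The construction extends to $\mathcal L_2$ performance. I am not aware of an earlier generic existence theorem for linear GS-SOF.

Several ideas are borrowed. Placing a polynomial trajectory of the plant inside a degenerate controller comes from [6], [7]. The auxiliary dynamic controller is of Brasch–Pearson type [15]. One dimension count follows Schofield [17]. The main step replaces state feedback by output feedback one row at a time while preserving detectability from two outputs. It adapts the removal of singularities of Gromov and Eliashberg [16].

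Unlike [1], the positive results need a bound on the rate of variation. This bound depends on the plant and the specifications, and the gains may be large.

Section II collects the preliminary lemmas. Section III treats stabilization and Section IV the $\mathcal L_2$-gain. Section V gives two examples of obstructions, and Section VI concludes.

**Notation.** The symbol $\operatorname{col}$ stacks blocks, $M^+$ is the pseudoinverse, and $\operatorname{adj}M$ is the adjugate. Dimensions and codimensions are those of real semialgebraic sets. We use the standard facts that semialgebraic maps do not increase dimension and that base and fiber dimensions add [18].

## II. Preliminaries

### A. LPV systems

Consider

$$\dot x=Ax+Bu+B_ww,\qquad z=C_zx+D_zu+D_{zw}w,\qquad y=Cx+D_ww,\tag{1}$$

with $x\in\mathbb R^n$, $u\in\mathbb R^m$, $y\in\mathbb R^p$, $w\in\mathbb R^q$ and $z\in\mathbb R^l$. Pure stabilization corresponds to $q=l=0$. Let $\mathcal P$ be the vector space of all tuples of matrices in (1). A plant is a map $\Sigma:\Omega\to\mathcal P$.

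**Assumption 1.** The set $\Omega\subset\mathbb R^r$ is a compact convex polytope with nonempty interior, and $\Sigma$ is rational without poles on $\Omega$.

**Definition 1.** A *stabilizing schedule* is a continuous $K:\Omega\to\mathbb R^{m\times p}$ such that $A+BKC$ is Hurwitz at every $\rho\in\Omega$. A property holds *generically* if, for every $\Sigma$ satisfying Assumption 1, it holds for $\Sigma+\Delta$ for all constant $\Delta\in\mathcal P$ outside a semialgebraic set of positive codimension.

Constant offsets preserve affine and polynomial dependence, so generic statements apply within each of these classes.

We use the following fact and its dual. A continuous family of stabilizable pairs has a continuous stabilizing state feedback, given by the Riccati equation with identity weights [11], [12].

### B. Dissipativity

The next lemma is the usual passage from frozen to slowly varying parameters.

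**Lemma 1.** *Let $K$ be continuous, and let all frozen closed loops under $u=K(\rho)y$ have their poles in $\operatorname{Re}s<-\alpha\le0$. There are $\nu,c>0$ such that $|x(t)|\le ce^{-\alpha t}|x(0)|$ whenever $w=0$ and $\rho$ is absolutely continuous with $|\dot\rho|\le\nu$. If all frozen $\mathcal H_\infty$ norms from $w$ to $z$ are below $\gamma$, then $\nu$ can be chosen so that the $\mathcal L_2$-gain is below $\gamma$.*

*Proof.* At each $\rho$, the strict Lyapunov inequality for $A+BKC+\alpha I$ has a solution $P\succ0$, which remains a solution nearby. Since the inequality is convex in $P$, a smooth partition of unity gives a smooth solution $P(\rho)$. By compactness, it remains strict after adding $\dot P$ when $\nu$ is small. The same argument for the strict bounded real inequality gives a storage function for the supply $\gamma^2|w|^2-|z|^2$. ∎

The hypotheses survive small uniform changes of $K$, so $K$ can always be taken polynomial. Conversely, a continuous gain that stabilizes under some rate bound is a stabilizing schedule, because constant parameters are admissible.

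### C. General position

**Lemma 2.** *Let $\Theta$ be a Euclidean space and $\mathcal Z\subset\mathcal P\times\Theta$ a semialgebraic set of codimension greater than $r$. Generically, every continuous $\theta:\Omega\to\Theta$ is a uniform limit of polynomial maps $\theta'$ satisfying $(\Sigma(\rho),\theta'(\rho))\notin\mathcal Z$ for all $\rho$.*

*Proof.* The set $\{(\Delta,\rho,\theta):(\Sigma(\rho)+\Delta,\theta)\in\mathcal Z\}$ has dimension less than $\dim\mathcal P+\dim\Theta$. For $\Delta$ outside a semialgebraic set of positive codimension, its fiber $\mathcal Z_\Delta$ therefore has dimension less than $\dim\Theta$.

Approximate the given map by a polynomial $\theta_0$. The set $\{\theta-\theta_0(\rho):(\rho,\theta)\in\mathcal Z_\Delta\}$ has empty interior. Add to $\theta_0$ a small constant outside this set. ∎

### D. Polynomial trajectories

For a frozen plant and $d\ge1$, define

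$$\Lambda(x(s),u(s))=\big((A-sI)x(s)+Bu(s),\ C_zx(s)+D_zu(s)\big).$$

Its domain consists of polynomial vectors with $\deg x<d$ and $\deg u\le d$. Its target consists of pairs of degree at most $d$. Surjectivity of $\Lambda$ is invariant under state feedback.

**Lemma 3.** *Uncontrollable pairs $(A,B)$ have codimension at least $m$. If $m>l$, the plants for which $\Lambda$ is not onto have codimension at least*

$$\min\{m-l,\ (m-l)(d+1)-n+1\}.$$

*Proof.* A real eigenvalue and a left eigendirection involve $n$ parameters. Requiring them to form an uncontrollable mode imposes $n+m$ independent conditions. For a nonreal eigenvalue both numbers double. This proves the first claim.

Let $l=0$. Division by $sI-A$ shows that $\Lambda$ is onto exactly when $[B\ AB\ \cdots\ A^dB]$ has rank $n$. Otherwise, $h^\top A^jB=0$ for some $h\ne0$ and all $j\le d$. If the rows $h^\top A^j$, $j\le d$, are dependent, the pair is uncontrollable. If they are independent, there are $m(d+1)$ conditions on $B$, against $n-1$ parameters for the direction of $h$.

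For $l>0$, the matrices $D_z$ that are not onto have codimension $m-l+1$. For any other $D_z$, let the columns of $N$ be a basis of $\ker D_z$. Solving the second equation for $u$ reduces the question to the pair $(A-BD_z^+C_z,\ BN)$. This pair has $m-l$ inputs and is a surjective linear function of $(A,B)$. ∎

From here to the end of Section IV, except in the necessity statement, put $\tau=q+2$ and assume

$$m,p\le n,\qquad m-l\ge\tau+r+1,\qquad (m-l)\Big\lfloor\frac{p-r}{\tau}\Big\rfloor\ge n+\tau+r.\tag{2}$$

Define

$$d=\Big\lfloor\frac{p-r}{\tau}\Big\rfloor-1,\quad k=\tau d,\quad \bar n=n-k,\quad \bar m=m-l-\tau,\quad \bar p=p-k-q.$$

Then (2) gives

$$d\ge1,\qquad \bar n>r,\qquad \bar m>r,\qquad \bar p\ge r+2,\qquad \bar m(d+1)-\bar n\ge r.\tag{3}$$

Write $\tau$ elements of $\ker\Lambda$ as the columns of $(\sum X_js^j,\ \sum U_js^j)$. Set $X=[X_0\cdots X_{d-1}]$ and $U=[U_0\cdots U_d]$. With the $k\times(k+\tau)$ matrices $J_0=[I_k\ 0]$ and $J_1=[0\ I_k]$, the kernel equations are

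$$AXJ_0+BU=XJ_1,\qquad C_zXJ_0+D_zU=0.\tag{4}$$

Over the open set of plants where $\Lambda$ is onto, their solutions form a vector bundle $\mathcal E$, with

$$\dim\mathcal E=\dim\mathcal P+nk+(m-l-n)(k+\tau).$$

**Lemma 4.** *The subset of $\mathcal E$ where $[CX\ \ D_w]$ is not injective has codimension greater than $r$.*

*Proof.* The matrices $C,D_w$ do not occur in (4). Where $X$ is injective, failure therefore has codimension $\bar p+1>r$.

Suppose that $X$ is not injective. Let $\mathcal K_0=\ker X$ and $\mathcal K_1=\ker\operatorname{col}(XJ_0,U)$ have dimensions $a_0\ge1$ and $a_1$. By (4),

$$J_0\mathcal K_1+J_1\mathcal K_1\subset\mathcal K_0.\tag{5}$$

Let $g$ be the dimension of the set of subspace pairs of these dimensions satisfying (5).

Every matrix pair near $(J_0,J_1)$ is equivalent to it under changes of bases. Indeed, normalize its first matrix to $[I\ 0]$ and write the second as $[N\ E]$. Then $[E\ \cdots\ N^{d-1}E]$ is invertible, so the Brunovský form consists of $\tau$ chains of length $d$. Hence all nearby matrix pairs have the same $g$. For fixed subspaces, (5) imposes $2a_1(k-a_0)$ conditions on the matrix pair. Therefore

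$$g\le a_1(k+\tau-a_1)+a_0(k-a_0)-2a_1(k-a_0).$$

Given the two kernels, $X$ and $U$ involve at most $n(k-a_0)+m(k+\tau-a_1)$ parameters. Equation (4) then imposes $(n+l)(k+\tau-a_1)$ independent conditions on the plant. With $\delta=a_1-a_0$, the codimension in $\mathcal E$ is at least

$$na_0+(m-l-n)a_1-g\ \ge\ \delta^2+a_1\bar m-\delta\bar n.\tag{6}$$

If $\delta<0$, this is at least $1+\bar n>r$. If $\delta=0$, it is at least $\bar m>r$.

Finally, a nonzero polynomial vector in the kernel of $sJ_0-J_1$ has the form $\operatorname{col}(f,sf,\dots,s^df)$, so its degree is at least $d$. Thus $sJ_0-J_1$ maps $\mathcal K_1$-valued polynomials of degree less than $d$ injectively into $\mathcal K_0$-valued polynomials of degree at most $d$. This gives $a_1d\le a_0(d+1)$, that is, $a_1\ge(d+1)\delta$. For $\delta>0$, (3) now shows that (6) is at least $\delta^2+\delta r>r$. ∎

### E. Exchanging one feedback row

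In this subsection, $(A,b,C)$ has one input, $n'$ states and $p'\ge2$ outputs. Let $H$ consist of the first two rows of $C$. Call the triple *regular* if $C$ is injective on every real subspace $\mathcal V$ satisfying

$$A\mathcal V\subset\mathcal V+\mathbb Rb,\qquad H\mathcal V=0.\tag{7}$$

These subspaces are closed under sums, so there is a largest one, $\mathcal V^*$. Adding a multiple of $I$ to $A$ does not affect regularity.

**Lemma 5.** *Nonregular triples have codimension at least $p'-1$.*

*Proof.* Subspaces of dimension $j$ involve $j(n'-j)$ parameters. For a fixed subspace and a fixed $b$, (7) imposes at least $j(n'-j-1)$ conditions on $A$ and $2j$ conditions on $H$. Noninjectivity of the other $p'-2$ rows on $\mathcal V$ has codimension $\max\{0,p'-1-j\}$. The net codimension is at least $j+\max\{0,p'-1-j\}\ge p'-1$. ∎

**Lemma 6.** *Let $(A,b,C)$ be continuous on $\Omega$ and regular at every point, with $(H,A)$ detectable at every point. For every continuous row $f(\rho)$ there is a continuous row $\kappa(\rho)$ such that*

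$$\big(H,\ A+b(\kappa C-f)\big)$$

*is detectable at every point.*

*Proof.* Let $\mathcal N$ consist of the triples $(\rho,x,u)\in\Omega\times\mathbb C^{n'}\times\mathbb C$ with $|x|+|u|=1$ such that either $x=0$, or

$$Hx=0,\qquad(\lambda I-A)x=bu\quad\text{for some }\lambda\text{ with }\operatorname{Re}\lambda\ge0.$$

This set is compact, because $|\lambda|\to\infty$ forces $x\to0$. Detectability gives $u\ne0$ on $\mathcal N$. Moreover, the real and imaginary parts of $x$ belong to $\mathcal V^*(\rho)$.

Fix $\rho_0$. By regularity, some constant row $\kappa$ makes $\kappa C-f$ vanish on $\mathcal V^*(\rho_0)$. Hence

$$|(\kappa C-f)x|<|u|\tag{8}$$

on the fiber of $\mathcal N$ over $\rho_0$. By compactness, the same row satisfies (8) on all nearby fibers. Since (8) is convex in $\kappa$, a partition of unity gives a continuous $\kappa(\rho)$ satisfying it throughout $\mathcal N$.

Suppose that the new pair had an unobservable eigenvector $x$ with eigenvalue in the closed right half-plane. Setting $u=(\kappa C-f)x$ and normalizing would give a point of $\mathcal N$ violating (8). ∎

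## III. GS-SOF Stabilization

**Theorem 1.** *Let $q=l=0$ and $m,p\le n$.*

*(a) Suppose that*

$$m\ge r+3,\qquad m\Big\lfloor\frac{p-r}{2}\Big\rfloor\ge n+r+2.\tag{9}$$

*Then the following holds generically. For every $\alpha>0$ there are a polynomial gain $K(\rho)$ and $\nu>0$ such that $u=K(\rho)y$ gives uniform exponential stability with decay rate $\alpha$ for all parameter trajectories in $\Omega$ with $|\dot\rho|\le\nu$.*

*(b) If $mp<n$ or $\min(m,p)\le r$, there is an affine plant such that no sufficiently small offset of it has a stabilizing schedule.*

*Proof.* Condition (9) is (2) with $q=l=0$. We carry out the construction under (2) for general $q,l$, since Section IV uses it as well. All changes of coordinates refer to frozen systems.

*Step 1: a reduced plant.* Introduce auxiliary variables

$$\theta=(W,X_\perp,U_\perp,Y_\perp,F,K_0)\in\Theta.$$

Here $W$ is a $\tau$-tuple of vectors in the domain of $\Lambda$. When $\Lambda$ is onto, its orthogonal projection onto $\ker\Lambda$ defines $(X,U)$. This gives a rational submersion from pairs (plant, $W$) onto $\mathcal E$. The gains $F$ and $K_0$ have sizes $(m-\tau)\times\bar n$ and $(m-\tau)\times\bar p$.

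The remaining variables complete the square matrices

$$[X\ \ X_\perp],\qquad[U_d\ \ U_\perp],\qquad[CX\ \ D_w\ \ Y_\perp].\tag{10}$$

Let $\mathcal O\subset\mathcal P\times\Theta$ be the open set where $\Lambda$ is onto and these matrices are invertible. On $\mathcal O$, write

$$x=X\xi+X_\perp\eta,\qquad y=CXy_1+D_wy_2+Y_\perp y_3,\qquad u=U\operatorname{col}(y_1,v)+U_\perp\bar u.$$

By (4), there are matrices $G,C_i$ and barred matrices such that

$$\begin{aligned}
\dot\xi&=J_1\operatorname{col}(\xi,v)+G\operatorname{col}(\eta,\bar u,w),& y_1&=\xi+C_1\eta,\\
\dot\eta&=\bar A\eta+\bar B\bar u+\bar B_ww,& y_2&=C_2\eta+w,\\
z&=\bar C_z\eta+\bar D_z\bar u+D_{zw}w,& y_3&=C_3\eta.
\end{aligned}\tag{11}$$

The last two lines form the *reduced plant*. They contain neither $\xi$ nor $v$.

The map from $\mathcal O$ to $(\bar A,\bar C_z,\bar B,\bar D_z,\bar B_w,C_2,C_3,F,K_0)$ is a submersion. To check this, work on $\mathcal E$ and fix $X,U$ and the matrices (10). Equation (4) prescribes $\left[\begin{smallmatrix}A&B\\C_z&D_z\end{smallmatrix}\right]$ only on the range of $\operatorname{col}(XJ_0,U)$. The columns of $\operatorname{diag}(X_\perp,U_\perp)$ span a complement of that range. Thus

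$$AX_\perp,\quad C_zX_\perp,\quad BU_\perp,\quad D_zU_\perp,\quad B_w,\quad CX_\perp$$

vary freely. The last four determine $\bar B,\bar D_z,\bar B_w$ and the $C_i$ through surjective linear maps. With these four fixed, $\bar A$ and $\bar C_z$ are surjective affine functions of the first two.

*Step 2: the exceptional set.* Put $\hat A=\bar A-\bar B_wC_2$. Let $b_j$ be the $j$th column of $\bar B$, and let $H$ consist of the first two rows of $C_3$. Let $F^{(j)}$ take its first $j$ rows from $K_0C_3$ and its other rows from $F$.

Define $\mathcal Z_1\subset\mathcal P\times\Theta$ as the set where $\Lambda$ is not onto or $[CX\ D_w]$ is not injective. Define $\mathcal Z_2\subset\mathcal O$ as the set where at least one of the following fails:

1. The operator $\Lambda$ of $(\bar A,\bar B,\bar C_z,\bar D_z)$ is onto.
2. The pair $(\hat A,\bar B)$ is controllable.
3. The triple $(\hat A+\bar BF^{(j-1)},b_j,C_3)$ is regular for $j=1,\dots,m-\tau$.

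By Lemmas 3–5, the inequalities (3) and the submersions in Step 1, the set $\mathcal Z=\mathcal Z_1\cup\mathcal Z_2$ has codimension greater than $r$. It does not depend on $\alpha$. Fix a plant for which the conclusion of Lemma 2 holds for this set.

*Step 3: detectability from two outputs.* Choose $\theta(\rho)$ avoiding $\mathcal Z_1$. Then $[CX\ D_w]$ and $X$ are injective throughout $\Omega$. So is $U_d$, because $BU_d=X_{d-1}$. Vector bundles over the contractible set $\Omega$ are trivial. We can therefore choose continuous $X_\perp,U_\perp,Y_\perp$ making (10) invertible.

Perturb $\theta$ by Lemma 2 so that it avoids $\mathcal Z$ and stays in $\mathcal O$. By condition 2, we can replace $F$ by a continuous gain making $\hat A+\alpha I+\bar BF$ Hurwitz. In particular, the statement

$$\big(H,\ \hat A+\alpha I+\bar BF^{(j)}\big)\ \text{ is detectable throughout }\Omega\tag{12}$$

holds for $j=0$.

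Suppose it holds for $j-1$. Detectability and membership in $\mathcal O$ are open conditions, and $\Omega$ is compact. Hence Lemma 2 lets us perturb all of $\theta$ to avoid $\mathcal Z$ while preserving both. By condition 3, Lemma 6 applies to

$$(\hat A+\alpha I+\bar BF^{(j-1)},\ b_j,\ C_3),$$

with $f$ the $j$th row of $F$. Use the resulting $\kappa$ as the $j$th row of $K_0$. This proves (12) for $j$. It also preserves condition 1, which does not involve $K_0$.

After $m-\tau$ exchanges, $F^{(m-\tau)}=K_0C_3$. Thus there is a continuous $L'$ such that

$$A_e=\hat A+\bar BK_0C_3+L'H$$

has all eigenvalues in $\operatorname{Re}s<-\alpha$.

*Step 4: a dynamic controller for the reduced plant.* Set

$$\tilde A=\bar A+\bar BK_0C_3,\qquad \tilde C_z=\bar C_z+\bar D_zK_0C_3.$$

Let $\bar y\in\mathbb R^\tau$ consist of $y_2$ and the first two entries of $y_3$. Then $\bar y=\bar C\eta+\bar Dw$, where $\bar C=\operatorname{col}(C_2,H)$ and $\bar D=\operatorname{col}(I_q,0)$. Define

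$$L=[-\bar B_w\ \ L'],\qquad L_z=[-D_{zw}\ \ 0].$$

Write $(s+\alpha+1)^d=\sum\chi_js^j$ and $\Gamma=[\chi_0I_\tau\ \cdots\ \chi_dI_\tau]$. By condition 1 and feedback invariance, the linear equations

$$\tilde ATJ_0-TJ_1+\bar BV=L\Gamma,\qquad \tilde C_zTJ_0+\bar D_zV=L_z\Gamma\tag{13}$$

are solvable for $T,V$. Their minimum-norm solution is continuous in $\rho$, since the operator is onto.

Put $M=[\chi_0I_\tau\ \cdots\ \chi_{d-1}I_\tau]+\bar CT$ and consider the controller

$$\omega=\operatorname{col}(\zeta,\ \bar y-M\zeta),\qquad\dot\zeta=J_1\omega,\qquad\bar u=K_0y_3+V\omega.\tag{14}$$

For $e=\eta-T\zeta$, we have $\Gamma\omega=\bar Ce+\bar Dw$. By (13),

$$\dot e=\tilde Ae+L\Gamma\omega+\bar B_ww=A_ee.\tag{15}$$

The state $\zeta$ consists of $\tau$ integrator chains. Its first block $\zeta_0$ satisfies $(\frac{d}{dt}+\alpha+1)^d\zeta_0=\bar Ce+\bar Dw$. Thus all poles of this closed loop lie in $\operatorname{Re}s<-\alpha$.

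*Step 5: a static realization.* We let the plant states $\xi$ play the role of the controller states. For $\varepsilon>0$, define

$$\omega_\varepsilon=\operatorname{col}(\varepsilon y_1,\ \bar y-\varepsilon My_1),\qquad u=\varepsilon^{-1}U\omega_\varepsilon+U_\perp(K_0y_3+V\omega_\varepsilon).\tag{16}$$

This is a static law $u=K_\varepsilon(\rho)y$ with continuous gain. In (11), it corresponds to $\varepsilon v=\bar y-\varepsilon My_1$ and $\bar u=K_0y_3+V\omega_\varepsilon$.

Use the coordinates $\zeta=\varepsilon\xi$ and $\eta$. Since $\varepsilon y_1=\zeta+\varepsilon C_1\eta$, we have $\omega_\varepsilon=\omega+O(\varepsilon)\eta$. The first equation of (11) becomes

$$\dot\zeta=J_1\operatorname{col}(\zeta,\varepsilon v)+\varepsilon G\operatorname{col}(\eta,\bar u,w).$$

The reduced plant contains neither $\xi$ nor $v$. Consequently, all closed-loop matrices in these coordinates, including those from $w$ and to $z$, converge uniformly on $\Omega$ to those of Step 4.

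For small $\varepsilon$, all frozen poles therefore lie in $\operatorname{Re}s<-\alpha$. Fix such an $\varepsilon$, approximate $K_\varepsilon$ by a polynomial, and apply Lemma 1. This proves (a).

*Step 6: necessity.* If $mp<n$, the time-invariant plants that no static gain stabilizes contain a nonempty open set [8]. Take a constant plant in that set.

If $m\le r$, translate $\Omega$ so that $0$ is an interior point. Take $A=\operatorname{diag}(1,-I)$ and let the first row of $B$ be $(\rho_1,\dots,\rho_m)$. After a small offset, $A$ has a simple eigenvalue near $1$, with left eigenvector $h$ near the first coordinate vector. The affine map $\rho\mapsto h^\top B(\rho)$ still vanishes somewhere in $\Omega$. There the plant has an unstable uncontrollable mode. The case $p\le r$ is dual. ∎

**Remark 1.** If $m=p\ge\sqrt{2n}+r+3$, then

$$m\Big\lfloor\frac{m-r}2\Big\rfloor\ge\frac{m(m-r-3)}2+m\ge n+r+2.$$

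This is the bound stated in the Introduction. By transposition, $m$ and $p$ may also be interchanged in (9).

## IV. $\mathcal L_2$-gain Performance

The choice of $L$ and $L_z$ in Step 4 also removes the disturbance from the performance output.

**Theorem 2.** *Suppose that $m,p\le n$ and*

$$m-l\ge q+r+3,\qquad(m-l)\Big\lfloor\frac{p-r}{q+2}\Big\rfloor\ge n+q+r+2.$$

*Then the following holds generically for (1). For all $\alpha,\gamma>0$ there are a polynomial gain $K(\rho)$ and $\nu>0$ such that $u=K(\rho)y$ gives decay rate $\alpha$ and $\mathcal L_2$-gain below $\gamma$, for all parameter trajectories in $\Omega$ with $|\dot\rho|\le\nu$.*

*Proof.* The hypotheses are (2), so Steps 1–5 apply. Under the controller (14), the second equation of (13) gives

$$z=\tilde C_ze+L_z\Gamma\omega+D_{zw}w=(\tilde C_z+L_z\bar C)e.$$

By (15), $w$ does not drive $e$. Every frozen transfer function from $w$ to $z$ is therefore zero.

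The $\mathcal H_\infty$ norm is continuous on stable realizations. By compactness and the uniform convergence in Step 5, the frozen norms under (16) tend to zero uniformly on $\Omega$. Choose $\varepsilon$ so that both frozen specifications hold strictly. Polynomial approximation and Lemma 1 complete the proof. ∎

**Remark 2.** Genericity here includes the feedthrough matrices. The theorem does not cover prescribed zero entries. Since $l<m$, it also excludes performance outputs containing the whole input $u$.

## V. Examples

The following examples show that the existence of frozen gains does not imply the existence of a schedule.

### A. Example 1

Let $r\ge1$, $\Omega=[-2,2]^r$, $m=p=r+1$ and $n=r+2$. Consider the affine plant

$$\dot x_0=x_0+c(\rho)^\top x_1,\qquad\dot x_1=b(\rho)x_0+u,\qquad y=x_1,\tag{17}$$

where $x_0$ is scalar, $b=\operatorname{col}(1,-\rho)$ and $c=\operatorname{col}(1,\rho)$. Here $mp>n$, $m+p>n$ and $\min(m,p)>r$.

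**Theorem 3.** *For (17), and for every continuous plant sufficiently close to it uniformly on $\Omega$, each frozen system can be stabilized by a static gain with any decay rate. None of these plants has a stabilizing schedule.*

*Proof.* Since $CB$ is close to $I$, we can use continuous coordinates adapted to $\ker C\oplus\operatorname{im}B$. The closed-loop matrix becomes

$$A_{\rm cl}=\begin{bmatrix}a&c^\top\\b&\tilde K\end{bmatrix},$$

where $(a,b,c)$ is close to its nominal value and $\tilde K$ is an invertible affine function of $K$. As $b,c\ne0$, the frozen systems are minimal. For minimal systems with $\operatorname{rank}B+\operatorname{rank}C>n$, the poles can be placed arbitrarily close to any self-conjugate set [5]. This proves the first claim.

Suppose that a stabilizing schedule exists, and put $g=\operatorname{adj}(aI-\tilde K)b$. Since $a>0$,

$$c^\top g=-\det(aI-A_{\rm cl})<0.$$

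Split vectors as $h=\operatorname{col}(h_0,h')$, and define $\pi_\rho h=h'-(h_0/b_0)b'$. Its kernel is $\mathbb Rb$. The set $\mathcal D=\{\rho:c^\top b>0\}$ has its closure in the interior of $\Omega$.

The map $\rho\mapsto\pi_\rho c$ is close to $2\rho$. Its zeros therefore lie in $\mathcal D$, and its Brouwer degree on $\mathcal D$ is one. For $0\le\sigma\le1$, the vector $(1-\sigma)g-\sigma c$ has negative inner product with $c$. It cannot be a multiple of $b$ on $\partial\mathcal D$, where $c^\top b=0$. By homotopy invariance, $\pi_\rho g$ vanishes somewhere in $\mathcal D$.

At that point, $g$ is a nonzero multiple of $b$. The identity $(aI-\tilde K)g=\det(aI-\tilde K)b$ gives $\tilde Kb=\mu b$ for some real $\mu$. Hence $A_{\rm cl}$ has an invariant plane on which it acts as

$$\begin{bmatrix}a&c^\top b\\1&\mu\end{bmatrix}.$$

The characteristic polynomial of this matrix is negative at $a$. It thus has an eigenvalue greater than $a$, a contradiction. ∎

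For $m=p=n-1$, generic scheduling is therefore possible when $r\le n-5$, by Theorem 1, and impossible when $r=n-2\ge1$.

### B. Example 2

With one input and one output, removing the obstruction can require almost a full-order controller. A *scheduled controller* here is a proper linear controller whose state-space matrices are continuous in $\rho$.

**Theorem 4.** *Let $n\ge3$, $m=p=1$ and $\Omega=[-1,1]$. Consider continuous plants of order $n$ for which each frozen system is stabilizable by a static gain.*

*(a) Each such plant has a scheduled controller of order $n-2$ that stabilizes all frozen systems.*

*(b) There is such a plant, polynomial in $\rho$, for which no scheduled controller of lower order does so.*

*Proof.* (a) Let $D=\det(sI-A)$ and $N=C\operatorname{adj}(sI-A)B$. Represent a controller $-\beta/\psi$ in companion form, with $\psi$ monic of degree $n-2$ and $\deg\beta\le n-2$. The closed-loop polynomial is $D\psi+N\beta$.

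Suppose that $h_i=D+\kappa_iN$ is Hurwitz for $i=1,2$. Factor $h_i=\psi_i\varphi_i$, where $\varphi_i$ is a real monic quadratic. Along the segment between the controllers $(\psi_2,\kappa_1\psi_2)$ and $(\psi_1,\kappa_2\psi_1)$, the closed-loop polynomial is

$$\psi_1\psi_2\big((1-\sigma)\varphi_1+\sigma\varphi_2\big),$$

which is Hurwitz. Monic Hurwitz polynomials of a given degree form a path-connected set. Therefore, with $\psi_0=(s+1)^{n-2}$, the controllers $(\psi_0,\kappa_i\psi_0)$ are joined by a path of stabilizing controllers.

Divide $\Omega$ into finitely many closed intervals, each stabilized by one constant gain. At a junction, the path just constructed stabilizes all nearby plants, by compactness. Traverse it within a small neighborhood of that junction.

(b) Take the controllable companion realization of

$$\Big(\frac{1+as}{s+b}\Big)^n-a^n,\qquad a=\varepsilon(1-2\rho),\quad b=\varepsilon(1+2\rho).$$

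At each $\rho$, at least one of $a,b$ is positive. If $b>0$, use $u=0$. If $a>0$, the law $u=-a^{-n}y$ places all poles at $-1/a$.

It suffices to exclude order $n-3$, since stable decoupled states can be added to a smaller controller. A scheduled controller of this order gives closed-loop polynomials

$$\phi=(1+as)^nf+(s+b)^ng,\qquad\deg f,\deg g\le n-3,\tag{18}$$

with $f,g$ continuous in $\rho$. Call $(a,b,f,g)$ *admissible* if $\phi\ne0$ and $\phi$ has no root in $\operatorname{Re}s>0$.

Such a polynomial is a constant times a product of linear and quadratic factors with nonnegative coefficients. Its coefficients therefore have one sign, and two consecutive coefficients cannot vanish between nonzero ones. Nonzero limits of such polynomials have the same properties.

Let $\|\cdot\|$ be the Euclidean norm of the coefficients. We establish three facts, normalizing $\|f\|+\|g\|=1$ when taking limits.

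1. There is $\varepsilon_0>0$ such that admissibility and $|a|,|b|\le\varepsilon_0$ imply $\|f\|\ne\|g\|$. Otherwise, a limit would be $f+s^ng$ with $f,g\ne0$. Its coefficients of $s^{n-2}$ and $s^{n-1}$ both vanish, which is impossible.

2. If $a=-\varepsilon_0$ and $|b|$ is small, admissibility implies $\|f\|<\|g\|$. Otherwise, a limit would be $\phi=(1-\varepsilon_0s)^nf+s^ng$ with $f\ne0$. The coefficient of $s^{n-1}$ in the series $\phi/(1-\varepsilon_0s)^n$ is zero. It is also a combination of $\phi_0,\dots,\phi_{n-1}$ with positive weights. These coefficients must all vanish, which forces $f=0$.

3. If $b=-\varepsilon_0$ and $|a|$ is small, admissibility implies $\|f\|>\|g\|$. This follows from the second fact by reversing coefficients.

Now choose $\varepsilon$ small, with $3\varepsilon\le\varepsilon_0$. A stabilizing scheduled controller gives an admissible path from $(a,b)=(3\varepsilon,-\varepsilon)$ to $(-\varepsilon,3\varepsilon)$. For $\lambda>0$, substituting $\lambda s$ for $s$ preserves admissibility and replaces $(a,b,f,g)$ by

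$$\big(\lambda a,\ b/\lambda,\ f(\lambda s),\ \lambda^ng(\lambda s)\big).$$

Extend the path in this way to the endpoints $(3\varepsilon^2/\varepsilon_0,-\varepsilon_0)$ and $(-\varepsilon_0,3\varepsilon^2/\varepsilon_0)$. It stays in the square $|a|,|b|\le\varepsilon_0$. By facts 2 and 3, $\|f\|-\|g\|$ changes sign along it, contradicting fact 1. ∎

## VI. Conclusion

For generic rational LPV systems with slowly varying parameters, the existence of a stabilizing GS-SOF follows from a dimension count. When $m=p\le n$, it suffices to have $\sqrt{2n}+r+3$ inputs and outputs, and $\max\{\sqrt n,r+1\}$ are necessary. A similar count gives arbitrarily small $\mathcal L_2$-gain. Outside these conditions, frozen solvability can coexist with the absence of any continuous schedule, and the resulting cost in controller order can reach $n-2$.

Two questions remain open. For fixed $r$ and large $m,p$, the sufficient condition is $mp\gtrsim2n$, while the necessary one is $mp\ge n$, and this paper does not decide which constant is correct. It also gives no uniform estimate of the admissible rate $\nu$.
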